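# A Short Proof that Positive Linear Programming is P-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive Linear Programming (PLP) is linear programming in packing or covering form with non-negative rational data. Trevisan and Xhafa proved that its exact decision version is P-complete under logspace reductions. We give a simpler proof, which passes directly from a Boolean circuit to a packing program. Once the circuit is written with `NOR` gates, the program has one variable per gate and two families of constraints. Its matrix has entries in $\{0,1,2\}$, and the right-hand sides, the objective coefficients and the threshold all equal 1. The same argument applies to covering programs. The only results we assume are the P-completeness of the Circuit Value Problem and the polynomial-time solvability of linear programming.

## 1 Introduction

Linear Programming (LP) is solvable in polynomial time [9] and is hard for P under logspace reductions [5], so it has no NC algorithm unless P=NC. Positive Linear Programming (PLP) consists of the *packing* programs $\max\{\mathbf c^T\mathbf x : A\mathbf x\le \mathbf b,\ \mathbf x\ge \mathbf 0\}$ and the *covering* programs $\min\{\mathbf c^T\mathbf x : A\mathbf x\ge \mathbf b,\ \mathbf x\ge \mathbf 0\}$ in which $A$, $\mathbf b$ and $\mathbf c$ are non-negative. Luby and Nisan [11] showed that such programs can be approximated in NC within a factor $1+\epsilon$, for every fixed $\epsilon>0$. Trevisan and Xhafa [12] showed that the exact problem is nevertheless P-complete.

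The proof in [12] goes through three programs. The first is the textbook encoding of the *Circuit Value Problem* (CVP) [7]. An induction over four kinds of gates shows that its only feasible point is the vector of gate values. The second program removes the negative coefficients by giving each variable a complement. The third relaxes four families of equalities and enforces them through the objective function. It has two variables per gate and seven families of constraints.

Another route passes through zero-sum games. Adding a constant to all payoffs makes them positive, after which solving the game is a positive linear program. One can therefore combine the P-hardness of LP with a reduction from LP to games. Such reductions go back to Dantzig [4], were completed by Adler [1], and were recently simplified by Adler and von Stengel [3]. The resulting P-completeness of games is noted in [2]. This route also has to build and verify a general linear program first, and then transform it.

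The construction closest to ours is that of Feigenbaum, Koller and Shor [6] for succinct games (we follow the account in [8]). They encode a Turing machine computation by Horn clauses, and let one player choose a variable and the other a clause. Their payoffs contain an offset that depends on the number of true variables, so the encoding must fix this number in advance.

In this note we prove the theorem of Trevisan and Xhafa by asking less of the encoding. The variables need not equal the gate values. It is enough that they *vanish on the false gates*. For `NOR` circuits, one homogeneous inequality per wire ensures this, and homogeneous inequalities turn into packing constraints when the sum of all the variables is added to them. The proof thus needs no textbook program, uniqueness argument, complementary variables, penalty terms or count of the true gates.

Two ingredients are classical. Adding the sum of the variables is the shift of payoffs mentioned above. The wire inequality expresses the rule that, in a game on an acyclic graph, every move from a losing position can be answered by a move to another losing position (the losing positions form the solution, or kernel, of [13]). Our contribution is the reduction that combines them.

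### Preliminaries

All numerical data are rational and written in binary. The decision version of PLP in packing form asks, for non-negative $(A,\mathbf b,\mathbf c,d)$, whether some $\mathbf x\ge\mathbf 0$ satisfies $A\mathbf x\le\mathbf b$ and $\mathbf c^T\mathbf x\ge d$. The covering version reverses these last two inequalities. Both are in P, since the feasibility of a rational system of linear inequalities is decidable in polynomial time [9]. We write $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix.

We start from the same P-complete problem as [12]: decide whether a circuit of `NOT` and `OR` gates, with given input values, outputs 1 [10, 7]. We write every gate as a `NOR`, which is *true* if none of its inputs is true, and *false* otherwise. A `NOT` is a `NOR` with one input, and an `OR` is a negated `NOR`. The constant 1 is a `NOR` with no inputs, and the constant 0 is its negation. This replaces each gate by at most two, and takes logarithmic space.

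Let $g_1,\dots,g_m$ be the resulting gates, where $g_m$ is the output, and let $In(k)$ be the set of indices of the inputs of $g_k$. The *depth* of a gate is the length of a longest path ending at it.

## 2 The P-completeness of Packing and Covering Problems

We associate with the circuit the following packing program, in which all indices range over $\{1,\dots,m\}$.

$$
\begin{array}{lll}
\max & \sum_i x_i & \\[4pt]
\text{subject to} & x_k+\sum_{i\ne m}x_i\le 1 & \forall k\\[4pt]
& x_k+\sum_{i\notin In(j)}x_i\le 1 & \forall k,\ \forall j\in In(k)\\[4pt]
& \mathbf x\ge\mathbf 0 &
\end{array}
\tag{LP}
$$

To see what the constraints mean, subtract $\sum_i x_i$ from their left sides and 1 from their right sides. This gives

$$
x_k\le x_m \qquad \forall k, \tag{1}
$$

$$
x_k\le \sum_{i\in In(j)}x_i \qquad \forall k,\ \forall j\in In(k). \tag{2}
$$

**Fact 1** *(LP) has a feasible solution of value at least 1 if and only if (1)–(2) has a non-zero solution $\mathbf x\ge\mathbf 0$.*

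**Proof:** If $\mathbf x$ is feasible and $\sum_i x_i\ge1$, then $\mathbf x\neq\mathbf 0$ and the subtraction preserves the inequalities. Conversely, scale a non-zero solution $\mathbf x\ge\mathbf 0$ of (1)–(2) so that $\sum_i x_i=1$, and undo the subtraction. □

**Lemma 2** *The system (1)–(2) has a non-zero solution $\mathbf x\ge\mathbf 0$ if and only if $g_m$ is true.*

**Proof:** Suppose that $g_m$ is true. Put $x_k=1$ on the true gates and $x_k=0$ on the false ones. Since $x_m=1$, the vector is non-zero and satisfies (1). Inequality (2) is trivial if $g_k$ is false. If $g_k$ is true, then its input $g_j$ is false, so $g_j$ has a true input and the right side is at least 1.

Conversely, let $\mathbf x\ge\mathbf 0$ be a non-zero solution. Then $x_m>0$ by (1). If $g_m$ is false, we can choose a false gate $g_k$ of least depth with $x_k>0$. It has a true input $g_j$. The inputs of $g_j$, if any, are false and have smaller depth than $g_k$, so their variables are zero. Now (2) gives $x_k\le0$, a contradiction. □

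**Theorem 3** *The decision version of PLP in packing form is P-complete under logspace reductions, even when $A$ has entries in $\{0,1,2\}$, $\mathbf b$ and $\mathbf c$ are all-ones vectors, and $d=1$.*

**Proof:** The problem is in P. By Fact 1 and Lemma 2, the circuit outputs 1 exactly when (LP) has a feasible solution of value at least 1. Each coefficient of (LP) is 0, 1 or 2, and is found from the indices $i,j,k$ by looking at the inputs of $g_j$. Three counters therefore suffice to print (LP), so the reduction takes logarithmic space. □

The covering form is P-complete under the same restrictions. Write (1)–(2) as $M\mathbf x\le\mathbf 0$, where $M$ has entries in $\{-1,0,1\}$, so that the matrix of (LP) is $J+M$. Now ask whether some $\mathbf x\ge\mathbf 0$ satisfies

$$
(J-M)\mathbf x\ge\mathbf 1 \qquad\text{and}\qquad \textstyle\sum_i x_i\le1 .
$$

Such a vector is non-zero and has $M\mathbf x\le(\sum_i x_i-1)\mathbf 1\le\mathbf 0$. Conversely, a non-zero solution $\mathbf x\ge\mathbf 0$ of (1)–(2) meets both conditions when it is scaled to have sum 1. By Lemma 2, the answer is again the output of the circuit.

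**Remark 4** *The packing problem remains P-complete for 0/1 matrices, with all-ones $\mathbf b$ and $\mathbf c$ and with $d=2$.* Each row of (LP) has the form $x_k+\sum_{i\notin S}x_i\le1$. Replace it by the two rows

$$
y_k+\sum_{i\notin S}z_i\le1, \qquad z_k+\sum_{i\notin S}y_i\le1,
$$

and maximize $\sum_i(y_i+z_i)$ over $\mathbf y,\mathbf z\ge\mathbf 0$. The substitutions $\mathbf y=\mathbf z=\mathbf x$ and $\mathbf x=(\mathbf y+\mathbf z)/2$ preserve feasibility, so the optimum exactly doubles.

## 3 Conclusions

The P-hardness of exact packing and covering follows from one property of `NOR` circuits: the system (1)–(2) has a non-zero non-negative solution precisely when the output is true. The reduction makes the objective, the right-hand sides and the threshold uniform. In exchange its matrix is dense, whereas the rows constructed in [12] have at most three non-zero entries. We prove no inverse-polynomial gap between the optima for true and false circuits, so the question raised in [12] about fully NC approximation schemes is not addressed here.
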